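# A Step-Size-Free Proof of the Loss Bound for k-Best Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mančev and Todorović bounded the cumulative squared prediction cost of the restricted k-best passive-aggressive algorithm through a sequence of estimates on its step size. We give a short proof in which the step size does not appear. The objective that defines an update is restricted to one line segment, and the bound is read from the three coefficients of the resulting quadratic polynomial. The hypotheses and constants are unchanged. The loss of the competitor must be understood as the hinge loss, since the inequality is false for the signed loss with which it was printed. The same argument gives bounds for the unrestricted algorithm and for k-best MIRA.

**Keywords:** structured learning, k-best approach, passive-aggressive algorithm, loss bound, proximal update

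## 1. Introduction

An online structured classifier receives one example at a time, predicts a structure such as a sequence of labels, and then corrects its parameters. In k-best learning the correction uses the k structures with the largest loss. Mančev and Todorović [1] introduced several algorithms of this kind. Their main theoretical result [1, Theorem 1] concerns the restricted k-best passive-aggressive (RPA) algorithm. It bounds the cumulative squared cost of the predictions in terms of the norm and the losses of an arbitrary fixed parameter vector, which we call the competitor.

Each RPA update is the solution of a small quadratic program. The proof in [1] starts from the explicit solution, derives a lemma in which all losses are weighted by step sizes, and then removes the weights by further estimates. Since the final bound contains no step size, it is natural to look for a proof that does not solve the program at all.

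Our contributions are:

- A proof of the bound that uses only the optimality of each update, with no auxiliary lemma, step size or dual problem.
- A correction of the statement. The competitor's loss must be truncated at zero, which the proof in [1] also needs.
- A bound, by the same proof, for the unrestricted k-best passive-aggressive (PA) algorithm and for k-best MIRA.

Section 2 reviews earlier proofs, and Section 3 defines the algorithm. The bounds are proved in Section 4. Section 5 discusses the statement and compares the proofs, and Section 6 concludes.

## 2. Related work

Crammer et al. [2] analyzed the PA algorithms, including the cost-sensitive single best case, by following the squared distance between the current parameters and the competitor. Mančev and Todorović [1] extended this analysis to k-best updates. From these two papers we keep the distance as a measure of progress, and the observation that the cost of the prediction is at most the loss of the structure used for the update. Crammer, McDonald and Pereira [3] proposed k-best MIRA, which treats all k constraints in one program.

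Shalev-Shwartz and Singer [4] developed a second method, in which mistake bounds follow from weak duality and a lower bound on the increase of a dual objective. Orabona et al. [5] obtained refined bounds for binary PA through mirror descent and Fenchel conjugates.

Closest to our argument is the analysis of implicit, or proximal, online updates by Kulis and Bartlett [6] and by Campolongo and Orabona [7]. The latter explicitly identify PA as such an update. What we prove below about the linear and quadratic coefficients is the Euclidean case of the standard three-point inequality for proximal steps; see Chen and Teboulle [8] and [7, Lemma 5.1]. Our estimate of the constant coefficient modifies the completion of the square in [7, Section 5] by first lowering the penalty parameter to the cost of the current prediction. This modification is what gives the cost-sensitive bound. We have not seen the bound proved in this way, and we use none of the cited results without proof.

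## 3. Restricted k-best passive-aggressive learning

Let $(\boldsymbol x^1,\boldsymbol y^1),\dots,(\boldsymbol x^N,\boldsymbol y^N)$ be the examples in the order of processing, with repetitions allowed. Let $\mathscr Y(\boldsymbol x^n)$ be the finite set of structures over $\boldsymbol x^n$. A structure $\boldsymbol y$ has a feature vector $\mathbf F(\boldsymbol x^n,\boldsymbol y)$, a *score* $\mathbf w^{\mathsf T}\mathbf F(\boldsymbol x^n,\boldsymbol y)$ under parameters $\mathbf w$, and a *cost* $L(\boldsymbol y^n,\boldsymbol y)\ge0$, where $L(\boldsymbol y^n,\boldsymbol y^n)=0$. The *prediction* $\widehat{\boldsymbol y}_{\mathbf w}$ is a structure of maximal score, with ties broken arbitrarily.

Put $\Delta\mathbf F_n(\boldsymbol y)=\mathbf F(\boldsymbol x^n,\boldsymbol y^n)-\mathbf F(\boldsymbol x^n,\boldsymbol y)$. The *signed loss* and the *hinge loss* are

$$\ell_n(\mathbf w;\boldsymbol y)=L(\boldsymbol y^n,\boldsymbol y)-\mathbf w^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y),\qquad \ell_n^+(\mathbf w;\boldsymbol y)=\max\{0,\ell_n(\mathbf w;\boldsymbol y)\}.$$

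Thus the signed loss of a structure is its cost, plus its score, minus the score of $\boldsymbol y^n$.

Fix $C>0$. The *PA update* on $\boldsymbol y$ replaces $\mathbf w$ by $\mathbf w'$, where $(\mathbf w',\xi')$ solves

$$\min_{\mathbf v,\xi}\ J(\mathbf v,\xi)=\|\mathbf v-\mathbf w\|^2+2C\xi\qquad\text{s.t.}\quad \xi\ge\ell_n(\mathbf v;\boldsymbol y),\quad \xi\ge0. \tag{1}$$

This is the defining problem (22)–(23) of [1], with the objective doubled. Its familiar explicit solution is checked in the Appendix for readers who prefer that form of the definition.

The *RPA algorithm* starts from $\mathbf w=\mathbf 0$. When the $n$th example arrives, it uses the current parameters $\mathbf w_n$ to form the list $\mathscr B_n$ of the $k$ structures with the largest signed loss, in non-increasing order of loss. If there are fewer than $k$ structures, all are listed. It then goes through the list and makes the PA update on $\boldsymbol y\ne\boldsymbol y^n$ whenever the parameters $\mathbf w$ held at that moment satisfy

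$$\ell_n(\mathbf w;\boldsymbol y)\ge\ell_n(\mathbf w;\widehat{\boldsymbol y}_{\mathbf w}). \tag{2}$$

We write $S_n=(\boldsymbol y^{(n,1)},\dots,\boldsymbol y^{(n,|S_n|)})$ for the structures on which a non-zero update is made, and $\mathbf w_n^j$ for the parameters just before the update on $\boldsymbol y^{(n,j)}$.

## 4. Cumulative prediction loss bounds

### 4.1. The restricted algorithm

**Theorem 1** ([1, Theorem 1], with the hinge loss made explicit). *Suppose that $\|\Delta\mathbf F_n(\boldsymbol y)\|\le1$ and $L(\boldsymbol y^n,\boldsymbol y)\le C$ for all $\boldsymbol y\in S_n$ and $n=1,\dots,N$. Then, for every vector $\mathbf u$, the RPA algorithm satisfies*

$$\sum_{n=1}^N\sum_{j=1}^{|S_n|}L(\boldsymbol y^n,\widehat{\boldsymbol y}_{\mathbf w_n^j})^2\le\|\mathbf u\|^2+2C\sum_{n=1}^N\sum_{j=1}^{|S_n|}\ell_n^+(\mathbf u;\boldsymbol y^{(n,j)}). \tag{3}$$

*Proof.* Consider one update, made on $\boldsymbol y\in S_n$ from parameters $\mathbf w$, and let $(\mathbf w',\xi')$ solve (1). Put $L=L(\boldsymbol y^n,\widehat{\boldsymbol y}_{\mathbf w})$, $r=\|\mathbf w'-\mathbf w\|$ and $h=\ell_n^+(\mathbf u;\boldsymbol y)$.

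The prediction scores at least as high as $\boldsymbol y$, so (2) gives $L\le L(\boldsymbol y^n,\boldsymbol y)\le C$. It also scores at least as high as $\boldsymbol y^n$, so (2) and the Cauchy–Schwarz inequality give

$$L\le\ell_n(\mathbf w;\boldsymbol y)\le\ell_n(\mathbf w';\boldsymbol y)+r\le\xi'+r.$$

The constraints of (1) are linear, so the segment from $(\mathbf w',\xi')$ to the feasible point $(\mathbf u,h)$ is feasible. Along it, the objective is a polynomial

$$q(s)=J\big(\mathbf w'+s(\mathbf u-\mathbf w'),\ \xi'+s(h-\xi')\big)=q_0+q_1s+q_2s^2,\qquad 0\le s\le1.$$

Here $q_2=\|\mathbf u-\mathbf w'\|^2$, and $q_1\ge0$ because the minimum is at $s=0$. Moreover,

$$q_0=r^2+2C\xi'\ge r^2+2L\xi'\ge r^2+2L(L-r)=L^2+(L-r)^2.$$

Adding the three coefficients, we obtain

$$L^2+\|\mathbf u-\mathbf w'\|^2\le q(1)=\|\mathbf u-\mathbf w\|^2+2Ch. \tag{4}$$

Sum (4) over all updates. The squared distances telescope, the first being $\|\mathbf u\|^2$ and the last non-negative, and (3) follows. ∎

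Let $\ell_n(\mathbf u)=\max_{\boldsymbol y\in\mathscr Y(\boldsymbol x^n)}\ell_n(\mathbf u;\boldsymbol y)$. Since $\ell_n(\mathbf u;\boldsymbol y^n)=0$, we have $\ell_n^+(\mathbf u;\boldsymbol y)\le\ell_n(\mathbf u)$ for every $\boldsymbol y$. This gives [1, Corollary 1] exactly as printed.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\sum_{n=1}^N\sum_{j=1}^{|S_n|}L(\boldsymbol y^n,\widehat{\boldsymbol y}_{\mathbf w_n^j})^2\le\|\mathbf u\|^2+2C\sum_{n=1}^N|S_n|\,\ell_n(\mathbf u).$$

### 4.2. k-best PA and k-best MIRA

The unrestricted k-best PA algorithm applies (1) to every member of $\mathscr B_n$ in turn, without the test (2). The k-best MIRA, in the form used in [1], makes one update per example. It minimizes $\|\mathbf v-\mathbf w_n\|^2+2C\sum_{\boldsymbol y\in\mathscr B_n}\xi_{\boldsymbol y}$ subject to $\xi_{\boldsymbol y}\ge\ell_n(\mathbf v;\boldsymbol y)$ and $\xi_{\boldsymbol y}\ge0$ for all $\boldsymbol y\in\mathscr B_n$. Both algorithms start from $\mathbf 0$. For both, the proof above bounds the cost of the predictions made when the examples arrive.

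**Proposition 1.** *Let $\widetilde{\boldsymbol y}^n$ be the first member of $\mathscr B_n$. Suppose that $\|\Delta\mathbf F_n(\widetilde{\boldsymbol y}^n)\|\le1$ and $L(\boldsymbol y^n,\widetilde{\boldsymbol y}^n)\le C$ for all $n$. Then, for every $\mathbf u$, both algorithms satisfy*

$$\sum_{n=1}^NL(\boldsymbol y^n,\widehat{\boldsymbol y}_{\mathbf w_n})^2\le\|\mathbf u\|^2+2C\sum_{n=1}^N\sum_{\boldsymbol y\in\mathscr B_n}\ell_n^+(\mathbf u;\boldsymbol y).$$

*Proof.* The structure $\widetilde{\boldsymbol y}^n$ maximizes the signed loss at $\mathbf w_n$, so it satisfies (2) there. For PA, the first update on each example therefore satisfies (4). The other updates satisfy (4) with $0$ in place of $L^2$, because $q_0\ge0$ always holds.

For MIRA, let the segment end at $\mathbf u$ with slacks $\ell_n^+(\mathbf u;\boldsymbol y)$, $\boldsymbol y\in\mathscr B_n$. In the estimate of $q_0$, discard all optimal slacks except that of $\widetilde{\boldsymbol y}^n$, as they are non-negative. This gives (4) with $h=\sum_{\boldsymbol y\in\mathscr B_n}\ell_n^+(\mathbf u;\boldsymbol y)$. In both cases, summation finishes the proof. ∎

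## 5. Discussion

### 5.1. The hinge loss and the constants

In [1], inequality (3) is printed with the signed loss on the right. That version cannot be proved, as the following example shows.

Take one example with a single incorrect structure $\boldsymbol y$, one feature, $\Delta\mathbf F_1(\boldsymbol y)=1$ and $L(\boldsymbol y^1,\boldsymbol y)=c$, where $0<c\le C$. The hypotheses hold, the algorithm makes exactly one update, and $\ell_1(u;\boldsymbol y)=c-u$. For $c=1$ and $C=u=3$, the signed right-hand side equals $9+6(1-3)=-3$, while the left-hand side is non-negative.

The proof in [1] uses $\delta\le C$ to replace $\delta\,\ell_n(\mathbf u;\boldsymbol y)$ by $C\,\ell_n(\mathbf u;\boldsymbol y)$, where $\delta$ is the step size. This can fail for a negative loss. The valid replacement is $C\,\ell_n^+(\mathbf u;\boldsymbol y)$, and it leads to (3). The two statements coincide whenever the competitor's signed losses in the sum are non-negative.

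The same example shows that (3) is sharp. Let $c=C$, and let the initial tie be broken in favor of $\boldsymbol y$. The left-hand side is $C^2$. For $u=C-\varepsilon$ with $\varepsilon\ge0$, the right-hand side is $(C-\varepsilon)^2+2C\varepsilon=C^2+\varepsilon^2$. Hence neither of the coefficients $1$ and $2C$ can be lowered while the other is kept.

### 5.2. Comparison of the proofs

The proofs in [1, 2] first need the solution of (1), which is obtained with Lagrange multipliers. They expand the change of distance to get a lemma about the sum of the terms

$$\delta\big(2\ell_n(\mathbf w;\boldsymbol y)-\delta\|\Delta\mathbf F_n(\boldsymbol y)\|^2-2\ell_n(\mathbf u;\boldsymbol y)\big).$$

They then eliminate $\delta$ by three separate estimates: $\delta\le C$, $\ \delta\|\Delta\mathbf F_n(\boldsymbol y)\|^2\le\ell_n(\mathbf w;\boldsymbol y)$ and $\delta\ge\min\{\ell_n(\mathbf w;\boldsymbol y),C\}$. Our proof needs neither the solution, nor the lemma, nor these estimates. All cross terms lie in $q_1$, which is never computed. The proof does not even use the direction in which the parameters move.

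The method of [4] needs a dual problem, weak duality and an estimate of the dual increase. Our estimate of $q_0$ is the primal counterpart of the last of these, and the first two are not needed.

The usual Lipschitz estimate for implicit updates, as in [7], completes the square with the penalty $C$. In our notation it gives

$$q_0\ge r^2+2C(L-r)\ge L^2-(C-L)^2,$$

which falls short of $L^2$ whenever $L<C$. Because the slack is non-negative, $C$ can be lowered to $L$ before the square is completed, and the deficit disappears.

## 6. Conclusion

The loss bound for the restricted k-best PA algorithm follows from two properties of the program that defines an update. Its optimal value is at least the squared cost of the current prediction, and its objective exceeds that value by at least the squared distance from the optimal parameters. Neither property requires solving the program, so the proof also covers updates with several constraints, such as those of k-best MIRA.

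## Appendix

*(Explicit form of the update.)* We check the known fact [2] that the formula used in the pseudocode of [1] solves (1). Write $\mathbf a=\Delta\mathbf F_n(\boldsymbol y)$ and $\ell(\mathbf v)=\ell_n(\mathbf v;\boldsymbol y)$. If $\mathbf a=\mathbf 0$ or $\ell(\mathbf w)\le0$, then (1) leaves $\mathbf w$ unchanged, as does the formula. Otherwise the formula is

$$\mathbf w'=\mathbf w+\delta\mathbf a,\qquad\delta=\min\{\ell(\mathbf w)/\|\mathbf a\|^2,\ C\}.$$

Put $\xi'=\ell(\mathbf w')=\ell(\mathbf w)-\delta\|\mathbf a\|^2\ge0$. Every feasible pair satisfies $J(\mathbf v,\xi)\ge\|\mathbf v-\mathbf w\|^2+2\delta\,\ell(\mathbf v)$. Equality holds at $(\mathbf w',\xi')$, because $\delta=C$ or $\xi'=0$. The right-hand side is convex with gradient $2(\mathbf v-\mathbf w')$, so it is smallest at $\mathbf w'$. Hence $(\mathbf w',\xi')$ solves (1).
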